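# On the Uniform Error of Random Fourier Features: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features make kernel methods cheaper by replacing a shift-invariant kernel with an average of random cosines. A standard guarantee for them is the uniform error bound of Sutherland and Schneider (2015). We give a short proof of that bound, with its dependence on the variance, for every compact domain and every error level. The proof applies the inequalities of Hoeffding and Bernstein to the maximum of a single cosine over a small ball. It uses no derivatives, no covering numbers and no optimization. It yields a smaller constant, avoids a faulty step in the published argument, and also gives a tail whose exponent does not depend on the dimension. The same method handles features with random phases.

## 1 INTRODUCTION

Learning with a kernel $k$ ordinarily requires its value on every pair of data points. Rahimi and Recht (2007) proposed to work instead with a random map $z:\mathcal X\to\mathbb R^D$ for which $s(x,y):=z(x)^{\mathsf T}z(y)$ is close to $k(x,y)$.

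Let $k(x,y)=k(\Delta)$, where $\Delta:=x-y$, be a real, continuous, positive-definite kernel on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem there is a probability distribution $P$ such that $k(\Delta)=\mathbb E\cos(\omega^{\mathsf T}\Delta)$ for $\omega\sim P$. With independent $\omega_i\sim P$ and $b_i\sim\mathrm{Unif}[0,2\pi]$, the two usual embeddings are

$$
\tilde z(x):=\sqrt{\tfrac2D}\,\big(\sin(\omega_i^{\mathsf T}x),\ \cos(\omega_i^{\mathsf T}x)\big)_{i=1}^{D/2},
\qquad
\breve z(x):=\sqrt{\tfrac2D}\,\big(\cos(\omega_i^{\mathsf T}x+b_i)\big)_{i=1}^{D}.
$$

We write $\tilde s,\breve s$ for the resulting approximations, and $\tilde f:=\tilde s-k$, $\breve f:=\breve s-k$ for their errors.

The main theorem of Sutherland and Schneider (2015), their Proposition 1, bounds the tail of $\|\tilde f\|_\infty$. It sharpens the bound of Rahimi and Recht and makes it sensitive to the variance. That theorem and its companion for $\breve z$ are still in use (Radji and Maillard 2026; Wang et al. 2026). The proof covers the domain with a net and controls the error at the net points. It then justifies differentiation under the expectation, estimates the random Lipschitz constant of the error, and optimizes the radius of the net. Mohri et al. (2018, Chapter 6) give a textbook version, with a larger constant and no variance term.

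Sriperumbudur and Szabó (2015, footnote 3) observed that Rahimi and Recht's Lipschitz estimate needs a convex domain and overlooks the randomness of the point where the gradient is largest. The same step appears in the proof of Sutherland and Schneider. Sriperumbudur and Szabó obtained the optimal rate in $D$ by another route, using McDiarmid's inequality, symmetrization and Dudley's integral. Their Theorem 1 has large constants and no variance term, so it does not contain the bound considered here.

Our method is bracketing, a classical device for uniform laws of large numbers (see van der Vaart and Wellner 1996, Theorems 2.4.1 and 2.7.11). Maximizing each summand over a small ball goes back at least to Wald (1949). The closest use of bracketing for random features is by Szabó and Sriperumbudur (2019), who insert bracketing numbers at many scales into a general chaining inequality. Our contribution is to show that one scale and two scalar inequalities recover the full theorem, including its variance term and constants.

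Section 2.1 records the variances, and Section 2.2 states the bounds and describes the argument. Appendix A contains complete proofs.

## 2 APPROXIMATION ERROR

Throughout, $\mathcal X\subset\mathbb R^d$ is nonempty and compact with diameter $\ell$; it need not be convex. We let $\mathcal X_\Delta:=\{x-y:x,y\in\mathcal X\}$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X^2$. We assume $\sigma_p^2:=\mathbb E\|\omega\|^2<\infty$, which is equivalent to the existence of $\nabla^2k(0)$. For an error level $\varepsilon>0$, we abbreviate

$$a:=\sigma_p\ell/\varepsilon .$$

### 2.1 VARIANCE

The function $\tilde s$ is the average of $D/2$ independent copies of

$$\tilde Y_\Delta:=\cos(\omega^{\mathsf T}\Delta),$$

while $\breve s/2$ is the average of $D$ independent copies of

$$\breve Y_{x,y}:=\tfrac12\cos(\omega^{\mathsf T}(x-y))+\tfrac12\cos(\omega^{\mathsf T}(x+y)+2b).$$

Both take values in $[-1,1]$, and their means are $k(\Delta)$ and $k(\Delta)/2$. Using $2\cos^2\theta=1+\cos2\theta$ and integrating over $b$,

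$$
\operatorname{Var}\tilde Y_\Delta=\tfrac12+\tfrac12k(2\Delta)-k(\Delta)^2,
\qquad
\operatorname{Var}\breve Y_{x,y}=\tfrac14+\tfrac18k(2\Delta)-\tfrac14k(\Delta)^2 .
$$

The variance parameters of Sutherland and Schneider are therefore

$$
\alpha_\varepsilon:=\min\Big(1,\ \sup_{\Delta\in\mathcal X_\Delta}\operatorname{Var}\tilde Y_\Delta+\tfrac\varepsilon3\Big),
\qquad
\alpha'_\varepsilon:=\min\Big(1,\ \sup_{x,y\in\mathcal X}\operatorname{Var}\breve Y_{x,y}+\tfrac\varepsilon6\Big).
$$

### 2.2 UNIFORM ERROR BOUND

#### 2.2.1 Sine and Cosine Features

**Proposition 1.** *For every $\varepsilon>0$,*

$$
\Pr\big(\|\tilde f\|_\infty\ge\varepsilon\big)\le 2\,(1+7a)^d\exp\Big(-\frac{D\varepsilon^2}{16\alpha_\varepsilon}\Big)
\tag{1}
$$

*and*

$$
\Pr\big(\|\tilde f\|_\infty\ge\varepsilon\big)\le 2^{\frac{6d+2}{d+2}}\Big(\frac{\sigma_p\ell}{\varepsilon}\Big)^{\frac{2}{1+2/d}}\exp\Big(-\frac{D\varepsilon^2}{8(d+2)\alpha_\varepsilon}\Big).
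\tag{2}
$$

The theorem of Sutherland and Schneider is (2) with the leading constant

$$
\beta_d=\Big(\big(\tfrac d2\big)^{\frac{-d}{d+2}}+\big(\tfrac d2\big)^{\frac{2}{d+2}}\Big)\,2^{\frac{6d+2}{d+2}} .
$$

This exceeds our constant, since one of the two summands is at least $1$. The other two assertions of their theorem follow directly. If $\varepsilon\le\sigma_p\ell$, the right side of (2) is at most $64a^2\exp\big(-D\varepsilon^2/(8(d+2))\big)$, where they have $66$. Solving (2) for $D$ shows that the error is below $\varepsilon$ with probability at least $1-\delta$ whenever

$$
D\ge\frac{8(d+2)\alpha_\varepsilon}{\varepsilon^2}\Big[\frac{2}{1+2/d}\log a+\log\frac{\beta_d}{\delta}\Big].
$$

The proof rests on the fact that the maximum of an average is at most the average of the maxima. The maximum of one cosine over a small ball is again a random variable in $[-1,1]$. Its mean and standard deviation are close to those of the cosine at every point of the ball, so one scalar tail bound controls the whole ball. An unusually large frequency affects only one bounded summand and needs no separate treatment. Integrating over the center of the ball gives (1), and multiplying by a crude Markov bound gives (2). See Appendix A.1.

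Inequality (1) gives a further sufficient condition, in which $d$ does not multiply $\log(1/\delta)$:

$$
D\ge\frac{16\alpha_\varepsilon}{\varepsilon^2}\Big[d\log(1+7a)+\log\frac2\delta\Big].
$$

For the Gaussian kernel of bandwidth $\sigma$, one may substitute $a=\sqrt d\,\ell/(\sigma\varepsilon)$ and $\alpha_\varepsilon\le\frac12+\frac\varepsilon3$.

#### 2.2.2 Random Phase Features

The error $\breve f$ depends on $x$ and $y$ separately, so we use one ball for each.

**Proposition 2.** *For every $\varepsilon>0$,*

$$
\Pr\big(\|\breve f\|_\infty\ge\varepsilon\big)\le 2\,(1+7a)^{2d}\exp\Big(-\frac{D\varepsilon^2}{32\alpha'_\varepsilon}\Big).
\tag{3}
$$

*If $\varepsilon\le\sigma_p\ell$, then also*

$$
\Pr\big(\|\breve f\|_\infty\ge\varepsilon\big)\le 2^{\frac{6d+1}{d+1}}\Big(\frac{\sigma_p\ell}{\varepsilon}\Big)^{\frac{2}{1+1/d}}\exp\Big(-\frac{D\varepsilon^2}{32(d+1)\alpha'_\varepsilon}\Big).
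\tag{4}
$$

The proof is in Appendix A.2. Proposition 2 of Sutherland and Schneider is (4) with the larger constant

$$\beta'_d=\big(d^{\frac{-d}{d+1}}+d^{\frac1{d+1}}\big)\,2^{\frac{5d+1}{d+1}}\,3^{\frac d{d+1}},$$

and (4) lowers the $98$ in their simplified form to $64$. They impose $\varepsilon\le\sigma_p\ell$ only on the simplified form, but the unrestricted statement is false for small domains (Appendix A.3). Inequality (3) covers that range. No such restriction arises in Proposition 1.

## 3 DISCUSSION

The net argument has two failure events: a large error at a net point, and a large Lipschitz constant. Balancing their probabilities is what produces the factor $d+2$ in the exponent. Taking local maxima before averaging removes the second event, and with it the regularity argument, the gradient estimate and the optimization. One lemma then serves both embeddings.

Like the original bound, ours requires a factor $\log(1/\varepsilon)$ in the number of features. Chaining removes that factor (Sriperumbudur and Szabó 2015), and so gives the better rate as $\varepsilon\to0$ with the other parameters fixed.

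## A PROOFS FOR UNIFORM ERROR BOUND (SECTION 2.2)

Write $B(c,r)$ for a closed Euclidean ball, $\operatorname{sd}Z$ for the standard deviation of $Z$, and $\bar Z$ for the average of $m$ independent copies of $Z$. For $Z\in[-1,1]$ and $u>0$, the inequalities of Hoeffding and Bernstein state that

$$
\Pr\big(\bar Z-\mathbb EZ\ge u\big)\le e^{-mu^2/2},
\qquad
\Pr\big(\bar Z-\mathbb EZ\ge u\operatorname{sd}Z+\tfrac13u^2\big)\le e^{-mu^2/2}.
\tag{5}
$$

These are Theorems 2.8 and 2.10 of Boucheron et al. (2013). The latter is applied to $Z-\mathbb EZ\le2$, with scale parameter $2/3$.

### A.1 PROOF OF PROPOSITION 1

#### A.1.1 One Small Set

**Lemma.** *Let $(Y_t)_{t\in S}$ be a random continuous function from a compact Euclidean set $S$ to $[-1,1]$, and let $\varepsilon>0$. Suppose that $\operatorname{Var}Y_t\le v$ for all $t$, and that*

$$\mathbb E\big(\max_tY_t-\min_tY_t\big)^2\le(2\varepsilon/7)^2 .$$

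*Then, with $\alpha:=\min(1,v+\varepsilon/3)$,*

$$\Pr\Big(\max_{t\in S}|\bar Y_t-\mathbb EY_t|\ge\varepsilon\Big)\le2\exp\Big(-\frac{m\varepsilon^2}{8\alpha}\Big).$$

*Proof.* The event is empty unless $\varepsilon\le2$, so assume this. Put $u:=\varepsilon/(2\sqrt\alpha)$. Since $\alpha\ge\varepsilon/3$, we have $u^2\le3\varepsilon/4\le3/2$, and so $\sqrt{1+u^2}\le7/4$. For a random variable $Z\in[-1,1]$, define the number

$$\tau(Z):=\mathbb EZ+u\min\big(1,\ \operatorname{sd}Z+u/3\big).$$

By (5), $\Pr(\bar Z\ge\tau(Z))\le\exp(-m\varepsilon^2/(8\alpha))$.

For every $t\in S$,

$$\tau(Y_t)\le\mathbb EY_t+u\sqrt\alpha=\mathbb EY_t+\varepsilon/2. \tag{6}$$

This is clear if $\alpha=1$. Otherwise it follows from $u/3=(\alpha-v)/(2\sqrt\alpha)\le\sqrt\alpha-\sqrt v$.

Now let $U:=\max_{t\in S}Y_t$. For every $t$, the difference $R:=U-Y_t$ satisfies $\mathbb ER^2\le(2\varepsilon/7)^2$. Using $\operatorname{sd}U\le\operatorname{sd}Y_t+\operatorname{sd}R$ and then Cauchy–Schwarz,

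$$
\tau(U)-\tau(Y_t)\le\mathbb ER+u\operatorname{sd}R\le\sqrt{1+u^2}\,\sqrt{\mathbb ER^2}\le\frac74\cdot\frac{2\varepsilon}7=\frac\varepsilon2. \tag{7}
$$

If $\bar Y_t\ge\mathbb EY_t+\varepsilon$ for some $t$, then (6) and (7) give $\bar U\ge\bar Y_t\ge\tau(U)$. The event $\bar U\ge\tau(U)$ does not involve $t$, and its probability is at most $\exp(-m\varepsilon^2/(8\alpha))$. The same argument for $-Y$ bounds the other tail. ∎

#### A.1.2 Integrating Over the Center

Let $p:=\Pr(\|\tilde f\|_\infty\ge\varepsilon)$. If $\sigma_p=0$ or $\varepsilon>2$ then $p=0$, so assume $\sigma_p>0$ and $\varepsilon\le2$. Set $r:=\varepsilon/(7\sigma_p)$. Call $c\in\mathbb R^d$ *bad* if $|\tilde f|\ge\varepsilon$ at some point of $\mathcal X_\Delta\cap B(c,r)$. Since $\mathcal X_\Delta$ is compact, this is a closed, hence measurable, condition on $(c,\omega_1,\dots,\omega_{D/2})$.

On $B(c,r)$, the function $\tilde Y_\Delta=\cos(\omega^{\mathsf T}\Delta)$ varies by at most $2r\|\omega\|$, whose mean square is $(2\varepsilon/7)^2$. The lemma, with $S=\mathcal X_\Delta\cap B(c,r)$ and $m=D/2$, shows that each fixed $c$ is bad with probability at most

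$$q:=2\exp\Big(-\frac{D\varepsilon^2}{16\alpha_\varepsilon}\Big).$$

All bad points lie in $B(0,\ell+r)$. If $\|\tilde f\|_\infty\ge\varepsilon$, then every point within distance $r$ of a maximizer of $|\tilde f|$ on $\mathcal X_\Delta$ is bad. By Tonelli's theorem,

$$
p\operatorname{vol}B(0,r)\le\mathbb E\operatorname{vol}\{c:c\text{ is bad}\}\le q\operatorname{vol}B(0,\ell+r). \tag{8}
$$

Hence $p\le(1+\ell/r)^dq=(1+7a)^dq$, which is (1).

#### A.1.3 Recovering the Original Form

We first check that $p\le a^2$, for which we may assume $a<1$. Let $Q:=\frac{\ell^2}{D}\sum_{i=1}^{D/2}\|\omega_i\|^2$. Since $0\le1-\cos\theta\le\theta^2/2$, on $\mathcal X_\Delta$ we have

$$0\le1-\tilde s\le Q,\qquad 0\le1-k\le\mathbb EQ=\tfrac12a^2\varepsilon^2\le a^2\varepsilon<\varepsilon .$$

Thus $\|\tilde f\|_\infty\ge\varepsilon$ forces $Q\ge\varepsilon$, and Markov's inequality gives $p\le a^2$.

As also $p\le1$, we have $\sqrt p\,(1+7a)\le8a$. Multiplying (1) by $p^{d/2}$ therefore gives

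$$p^{\frac{d+2}{2}}\le2\,(8a)^d\exp\Big(-\frac{D\varepsilon^2}{16\alpha_\varepsilon}\Big).$$

Raising both sides to the power $2/(d+2)$ gives (2). ∎

### A.2 PROOF OF PROPOSITION 2

Let $p:=\Pr(\|\breve f\|_\infty\ge\varepsilon)$ and $r:=\varepsilon/(14\sigma_p)$. (If $\sigma_p=0$, use any $r>0$ and let $r\to\infty$ at the end.) Call $(c,c')$ bad if $|\breve f|\ge\varepsilon$ at some point of

$$S:=\mathcal X^2\cap\big(B(c,r)\times B(c',r)\big).$$

For $(x,y)$ and $(x',y')$ in $S$, put $g:=\omega^{\mathsf T}(x-x')$ and $h:=\omega^{\mathsf T}(y-y')$. Then

$$|\breve Y_{x,y}-\breve Y_{x',y'}|\le\tfrac12|g-h|+\tfrac12|g+h|=\max(|g|,|h|)\le2r\|\omega\| .$$

So the lemma applies to $\breve Y$, with $m=D$ and with $\varepsilon/2$ in place of $\varepsilon$. Each fixed pair is bad with probability at most $q':=2\exp\big(-D\varepsilon^2/(32\alpha'_\varepsilon)\big)$.

Both members of a bad pair lie in $\mathcal X+B(0,r)$, which has diameter at most $\ell+2r$. The isodiametric inequality says that a set in $\mathbb R^d$ has volume at most that of a ball of the same diameter (Evans and Gariepy 1992, Section 2.2). If $\|\breve f\|_\infty\ge\varepsilon$, the bad pairs contain a product of two balls of radius $r$. As in (8),

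$$p\,\big(\operatorname{vol}B(0,r)\big)^2\le q'\,\big(\operatorname{vol}B(0,\ell/2+r)\big)^2 .$$

Since $\ell/(2r)=7a$, this is (3). When $a\ge1$ we have $1+7a\le8a$, so

$$p\le p^{\frac1{d+1}}\le\big((8a)^{2d}q'\big)^{\frac1{d+1}},$$

which is (4). ∎

### A.3 TWO COUNTEREXAMPLES

These examples support our comments on Sutherland and Schneider (2015) and are not used in the proofs above. In both, $\mathcal X=[0,\ell]$ and $k(\Delta)=e^{-\Delta^2/2}$, so that $\omega\sim\mathcal N(0,1)$.

**The Lipschitz estimate.** Their proof asserts that the Lipschitz constant $L$ of $\tilde f$ on $\mathcal X_\Delta$ satisfies $\mathbb EL^2\le\sigma_p^2$. For $D=2$,

$$\tilde f'(\Delta)=-\omega\sin(\omega\Delta)+\Delta e^{-\Delta^2/2},$$

which exceeds $|\omega|$ at $\Delta=3\pi/(2|\omega|)$. As $\ell\to\infty$, $L$ therefore increases almost surely to a limit greater than $|\omega|$. By monotone convergence, $\mathbb EL^2>\sigma_p^2$ for all large $\ell$.

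**Random phases on a small domain.** For $D=1$ we have $\breve f(0,0)=\cos2b$, so $\Pr(\|\breve f\|_\infty\ge\frac12)\ge\frac23$ for every $\ell$. At $\varepsilon=\frac12$, the right side of (4) tends to $0$ as $\ell\to0$. Hence no choice of leading constant makes (4) hold for all $\varepsilon$ and $\ell$.
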